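\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mprop}{m_{\mathrm{prop}}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{On Proper Probabilistically Robust Learning and Unique Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

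\begin{document}
\maketitle

\begin{abstract}
\citet{rst} showed that VC classes need not be properly learnable under the $\rho$-probabilistically robust loss, and recovered learnability by changing the loss or the competitor. We keep both unchanged and assume that the data are $\tau$-smooth, as any distribution is after a random jitter of size $\tau$. For bounded data and classes containing the two constant classifiers, we characterize the additive noise densities that permit proper learning at all levels $\rho<1/2$. They are the densities with a \emph{unique continuation} property. With this property (Gaussian, Cauchy, logistic noise), every class is properly learnable. Without it (uniform noise on a ball, Laplace noise), no sample size suffices for all classes of VC dimension two. For Gaussian noise of scale $\sigma$ and data of radius $R$, the proper sample complexity at VC dimension $d$ is $\Theta(d(R/\sigma)^2\ln(R/\tau)/\epsilon^2)$ for large $R/\sigma$ and small $\tau$, and the upper bound holds in every ambient dimension. Finally, mixing the empirical risk minimizer with a trace of its own randomized smoothing removes the need for bounded data.
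\end{abstract}

\section{Introduction}

A classifier can be asked to withstand every perturbation of its input, or only to be correct on average. \citet{robey} proposed a requirement between the two. Given a noise distribution $\mu$ and a level $\rho$, their \emph{probabilistically robust} risk is
$$\mathrm{Risk}^{\rho}_{\mu}(h;\D):=\PP_{(x,y)\sim\D}\Big[\PP_{\xi\sim\mu}\big[h(x+\xi)\neq y\big]>\rho\Big].$$
This is also the quantity reported for randomized smoothing \citep{cohen}. When $\mu=\Nor(0,\sigma^2I)$ and $\rho<1/2$, one minus the risk is the certified accuracy at radius $\sigma\Phi^{-1}(1-\rho)$, where $\Phi$ is the standard normal distribution function.

Under the worst-case robust loss, VC classes are learnable, but not always properly \citep{mhs}, and improper learners attain the standard PAC rates \citep{montasser26,hs26}. \citet{rst} asked whether the probabilistic relaxation restores proper learning. They showed that it does not when $\mu$ is uniform on an $\ell_p$ ball. They gave two remedies: replace the loss by a Lipschitz surrogate, or compete only with hypotheses that are robust at a stricter level $\rho^*<\rho$. Tolerant robust learning \citep{apu,bhkyc} and learning against Gaussian-perturbed benchmarks \citep{ckkms,msz} also handicap the competitor. These remedies do not bound the excess probabilistically robust risk itself.

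The distributions in the counterexample of \citet{rst} sit on finitely many chosen points. Following the idea of smoothed analysis \citep{st,hrs}, we ask: \emph{for which noise distributions does a slight smoothness of the data make the unmodified loss properly learnable, and at what cost?} Our contributions are as follows.

\begin{itemize}
\itemsep0em
\item We characterize these noise distributions among all those with a density (Theorems \ref{thm:neg} and \ref{thm:char}). The condition is that no bounded function, after convolution with the noise, can be constant on a set of positive measure without being constant everywhere. Gaussian noise satisfies it, and no noise of bounded support does. Symmetric $\alpha$-stable noise satisfies it exactly when $\alpha\geq1$.

\item For Gaussian noise we determine the proper sample complexity (Theorems \ref{thm:upper} and \ref{thm:lower}). It is linear in the VC dimension, quadratic in the radius of the data, and logarithmic in the smoothness parameter. An exponentially small jitter therefore costs only a polynomial factor. The optimal rule is empirical risk minimization followed by a comparison with the two constant classifiers.

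\item We show that an almost proper rule learns every VC class from smooth data of unbounded support (Theorem \ref{thm:unbounded}). For Gaussian noise on $\RR^n$, it replaces the factor $(R/\sigma)^2$ by $n^{1/3}$.
\end{itemize}

The principle that thin boundaries give uniform convergence goes back to \citet{bt}. To show that the boundaries here are thin, we use the polynomial small-ball inequality of \citet{cw}; see \citet{nsv} for related estimates for analytic functions. Quasi-analyticity appears in smoothed analysis in the work of \citet{kw}, where it is used for polynomial approximation. Our hard classes use the disjoint-support coding of \citet{mhs} and \citet{rst}.

\section{Preliminaries and Notation}

Let $\X=\RR^n$, with Euclidean norm $|\cdot|$ and closed balls $B_R$ about the origin. Classifiers are measurable maps $\X\to\{-1,1\}$, and we make the usual measurability assumptions on hypothesis classes. We take $d\geq1$ and $\epsilon,\delta\in(0,1/2)$. The letters $c,C$ and the constants in $O(\cdot)$ are absolute.

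\subsection{Problem Setting}

The adversary adds noise $\xi\sim\mu$. Throughout, $\mu$ is known and has a density $p$, and $\rho\in(0,1/2)$. For bounded $f$, put
$$\bar f(x):=\E f(x+\xi),\qquad b:=1-2\rho,\qquad L_t(f):=\PP_{(x,y)\sim\D}\big[y\bar f(x)<t\big].$$
We call $y\bar f(x)$ the \emph{margin}. Then $\mathrm{Risk}^\rho_\mu(h;\D)=L_b(h)$. Let $\hat L_t$ be the empirical version of $L_t$ and let $\OPT:=\inf_{h\in\HH}L_b(h)$. As in \citet{rst}, PRERM denotes any minimizer of $\hat L_b$ over $\HH$.

\begin{definition}[Smooth Data]
A distribution $\D$ is \emph{$\tau$-smooth} if its marginal $\D_\X$ satisfies $\TV(\D_\X,\D_\X+v)\leq|v|/\tau$ for all $v\in\RR^n$. It has \emph{radius} $R$ if $\D_\X(B_R)=1$. The labels are arbitrary.
\end{definition}

Mixtures of $\tau$-smooth distributions are $\tau$-smooth. Any distribution becomes $\tau$-smooth after adding $\Nor(0,\tau^2I)$, or uniform noise on a cube of side $\tau\sqrt n$, to its instances.

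\begin{definition}[Proper Sample Complexity]
Fix $\mu,\rho,R,\tau$. For $d\leq\infty$, let $\mprop(d,\epsilon,\delta)$ be the least $m$ with the following property, or $\infty$ if there is none. Every class $\HH$ with $\VC(\HH)\leq d$ that contains the constants $\pm1$ has a learning rule $\mathcal A$ with values in $\HH$ such that, for every $\tau$-smooth $\D$ of radius $R$, with probability at least $1-\delta$ over $S\sim\D^m$,
$$L_b(\mathcal A(S))\leq\OPT+\epsilon.$$
\end{definition}

\begin{definition}[Unique Continuation]
The noise $\mu$ has \emph{unique continuation} if, for every bounded measurable $u$, either $\bar u\equiv0$ or the zero set of $\bar u$ has Lebesgue measure zero.
\end{definition}

\subsection{Basic Tools}

If $|f|\leq1$, then $|\bar f(x+v)-\bar f(x)|\leq\|p(\cdot+v)-p\|_1$. So the functions $\bar f$ are equicontinuous. They are therefore totally bounded in the supremum norm on compact sets, and weak$^*$ convergence $f_j\to f$ implies that $\bar f_j\to\bar f$ uniformly on compact sets.

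The next two lemmas are routine and are proved in Appendix \ref{app:tools}. The first combines the sandwich argument of \citet{rst} with the counting bound for finite perturbation sets of \citet{akm}.

\begin{lemma}[Margin Guarantee]\label{lem:margin}
Let $\gamma\in(0,1]$ and $\VC(\HH)\leq d$. Given $O\big((d\ln\frac1{\gamma\epsilon}+\ln\frac1\delta)/\epsilon^2\big)$ examples from any $\D$, PRERM returns, with probability at least $1-\delta$, a hypothesis $\hat h$ with
$$L_{b-\gamma}(\hat h)\leq\OPT+\epsilon.$$
For distributions of radius $R$, the same guarantee holds for every class, with a sample size depending only on $\mu,R,\gamma,\epsilon,\delta$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
For every measurable $f:\X\to[-1,1]$ and $\eta>0$, there is a classifier $h$ with $|\bar h-\bar f|\leq\eta$ everywhere.
\end{lemma}

Our lower bounds use the following form of Assouad's lemma \citep[Section 2.7]{tsybakov}.

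\begin{proposition}[Assouad]\label{prop:assouad}
Let $(\D_s)_{s\in\{\pm1\}^N}$ satisfy $\mathrm{KL}(\D_s\|\D_{s'})\leq\kappa$ whenever $s,s'$ differ in one coordinate. Suppose that, for every $s$, an estimator using $m$ examples from $\D_s$ is within Hamming distance $N/20$ of $s$ with probability at least $7/8$. Then $m>1/(2\kappa)$.
\end{proposition}

Indeed, if $m\kappa\leq1/2$, then neighboring sample distributions are within total variation $1/2$. The average Hamming error is then at least $N/4$, which exceeds $N/20+N/8$.

\section{Not All Noise Distributions Enable Proper Learning}\label{sec:neg}

Lemma \ref{lem:margin} controls all examples except those whose margin is within $\gamma$ of $b$. Smoothness of the data does not make such examples rare, because the margin may have a plateau at height $b$. We first show that one plateau is enough to defeat every proper learner. Put $\epsilon_0:=1/800$.

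\begin{theorem}\label{thm:neg}
Suppose that some $f_0:\X\to[-1,1]$ has $\bar f_0=b$ on a set of positive measure and $\bar f_0<-b$ at some point. Then there are $R,\tau>0$ for which $\mprop(2,\epsilon_0,1/8)=\infty$.

Such an $f_0$ exists for every $\rho\in(0,1/2)$ if $\mu$ has bounded support. It exists for all $\rho$ sufficiently close to $1/2$ if $\mu$ does not have unique continuation.
\end{theorem}

The proof has two ingredients, both of which we reuse for Gaussian noise. The first says that any finite family of functions, once diluted, can be realized by a class of small VC dimension.

\begin{lemma}[Dilution]\label{lem:dilute}
Let $f_0,f_1,\dots,f_M:\X\to[-1,1]$ be measurable, let $K$ be compact and let $\eta>0$. There are classifiers $(h_A)_{A\subseteq[M]}$ with
$$\Big|\bar h_A-\bar f_0-\frac1M\sum_{j\in A}(\bar f_j-\bar f_0)\Big|\leq\eta\quad\text{on }K.$$
For every $d$, the class $\{h_A:|A|\leq d\}$ has VC dimension at most $d$. After adding the two constants, it has VC dimension at most $d+1$.
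\end{lemma}

\begin{proof}
By Lemma \ref{lem:round}, we may assume that all the $f_j$ are classifiers. Partition $\X$ into the striped sets $\Omega_j=\{z:\lfloor z_1/w\rfloor\equiv j\bmod M\}$. Let $h_A=f_j$ on $\Omega_j$ for $j\in A$, and let $h_A=f_0$ elsewhere. As $w\to0$, each $\one_{\Omega_j}$ tends weak$^*$ to $1/M$. This gives the estimate for small $w$.

The classifier $h_A$ differs from $f_0$ exactly on the union, over $j\in A$, of the disjoint sets $\Omega_j\cap\{f_j\neq f_0\}$. The points of a shattered set must lie in distinct such sets, and one $h_A$ must differ from $f_0$ at all of them. So there are at most $d$ points. By Sauer's lemma, the class misses at least $d+3$ labelings of any $d+2$ points, and two more functions cannot supply them all.
\end{proof}

The second ingredient turns sign patterns near a plateau into a lower bound.

\begin{lemma}\label{lem:test}
Let $\epsilon\leq\epsilon_0$ and let $P$ be a distribution on $\X$. Let $E_0$ and $E_i^t$, for $i\in[N]$ and $t=\pm1$, be disjoint sets. Assume that $P(E_0)=1/2$, and that the sets $E_i^t$ have equal mass and total mass at least $1/2-\epsilon$. Suppose that classifiers $(h_s)_{s\in\{\pm1\}^N}$ satisfy
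\begin{equation}\label{eq:pattern}
\bar h_s<-b\ \text{ on }E_0,\qquad \bar h_s>b\ \text{ on }E_i^{s_i},\qquad |\bar h_s|<b\ \text{ on }E_i^{-s_i}.
\end{equation}
Then a proper learner for $\{h_s\}\cup\{\pm1\}$ needs $cN/\epsilon^2$ examples to achieve excess risk $\epsilon$ with probability $7/8$ on all distributions with marginal $P$.
\end{lemma}

\begin{proof}
Let $w=P(E_i^t)$, so that $1/5\leq Nw\leq1/4$, and put $\alpha=100\epsilon\leq1/8$. Under $\D_s$, a point of $E_i^t$ has label $+1$ with probability $3/4+\alpha s_it$. All other points have label $-1$. Neighboring distributions have divergence at most $C\epsilon^2/N$.

Ignore the points outside the listed sets, which changes differences of risks by at most $\epsilon$. The robust accuracy of $h_{s'}$ under $\D_s$ is then $\frac12+w\sum_i(\frac34+\alpha s_is_i')$. The constants $-1$ and $+1$ have accuracies $\frac12+\frac{Nw}2$ and $\frac{3Nw}2$, so each is worse than $h_s$ by at least $1/20>2\epsilon$. A successful learner must therefore output some $h_{s'}$ with $2\alpha w\cdot\#\{i:s_i\neq s_i'\}\leq2\epsilon$. Such an $s'$ is within distance $N/20$ of $s$, and Proposition \ref{prop:assouad} applies.
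\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $E=\{\bar f_0=b\}$, and let $E_0$ be a closed ball on which $\bar f_0<-b$. By the Lebesgue density theorem, there is a ball $J$ disjoint from $E_0$ with $\vol(J\cap E)\geq(1-\epsilon_0)\vol(J)$. Let $P$ be the equal mixture of the uniform distributions on $J$ and $E_0$. It is $\tau$-smooth and has radius $R$ for some $\tau$ and $R$, which we now fix.

Given any $N$, choose disjoint compact sets $E_i^t\subseteq J\cap E$ of equal mass and total mass at least $1/2-\epsilon_0$. Let $K$ be their union with $E_0$. The Fourier transform of $\mu$ has no zeros in some ball $\Omega$ about the origin. So every real trigonometric polynomial with frequencies in $\Omega$ equals $\bar\psi$ for some bounded $\psi$. These polynomials are dense in $C(K)$, since a signed measure on $K$ that annihilates them has an entire Fourier transform vanishing on $\Omega$. Hence, after scaling, for each $s\in\{\pm1\}^N$ there is $\psi_s$ with $|\psi_s|\leq1-b$ and
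$$s_it\,\bar\psi_s>0\quad\text{on every }E_i^t.$$

Take $M\geq2^N$ and list the functions $b+\psi_s$ among $f_1,\dots,f_M$. Consider $\bar f_0+(b+\bar\psi_s-\bar f_0)/M$. It equals $b+\bar\psi_s/M$ on $E$ and is within $2/M$ of $\bar f_0$ everywhere. For large $M$ it therefore satisfies \eqref{eq:pattern}. These are strict inequalities on compact sets, so Lemma \ref{lem:dilute}, with singletons $A$, gives classifiers $h_s$ that satisfy them too. Together with the constants they form a class of VC dimension at most $2$. Lemma \ref{lem:test} gives $\mprop(2,\epsilon_0,1/8)\geq cN$, and $N$ was arbitrary.

If $\mu$ has bounded support, take $f_0=b$ on $\{z_1<0\}$ and $f_0=-1$ elsewhere. If $\mu$ lacks unique continuation, there is $u$ with $|u|\leq1/2$ such that $\bar u$ vanishes on a set of positive measure and $\bar u(x_1)<0$ for some $x_1$. Then $f_0=b+u$ works whenever $2b<|\bar u(x_1)|$.
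\end{proof}

Two remarks are in order. First, the marginal $P$ is fixed and may be revealed to the learner. The hard classes are finite and vary with $N$, so what the theorem excludes is any bound in terms of VC dimension. Second, the constants cannot be dropped from the definition of $\mprop$. Without them, the same argument with $f_0\equiv b$ and no set $E_0$ applies to every noise.

\section{Proper Learnability Under Unique Continuation}\label{sec:char}

We now show that plateaus are the only obstruction. Our learner is \emph{validated PRERM}. It computes a PRERM hypothesis $\hat h$ on one half of the sample, and returns whichever of $\hat h$, $+1$ and $-1$ has the least empirical risk $\hat L_b$ on the other half. It does not need to know $R$ or $\tau$.

\begin{theorem}[Characterization]\label{thm:char}
For a noise distribution $\mu$ with a density, the following are equivalent.
\begin{enumerate}
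\itemsep0em
\item[(a)] $\mu$ has unique continuation.
\item[(b)] $\mprop(\infty,\epsilon,\delta)<\infty$ for all $\rho\in(0,1/2)$ and all $R,\tau,\epsilon,\delta$.
\item[(c)] $\mprop(2,\epsilon,\delta)<\infty$ for all $\rho\in(0,1/2)$ and all $R,\tau,\epsilon,\delta$.
\end{enumerate}
When these hold, validated PRERM is a learner as in (b).
\end{theorem}

Even under Gaussian noise, a rapidly oscillating hypothesis can have margin very close to $b$ everywhere, so uniform convergence can fail. Unique continuation forces such a hypothesis to give up on one of the two labels. A constant is then at least as good. The next lemma records this step.

\begin{lemma}\label{lem:alt}
Let $\gamma\in(0,b]$ and let $\D$ have radius $R$. Suppose that every measurable $f:\X\to[-1,1]$ satisfies
\begin{equation}\label{eq:alt}
\D_\X\big(|\bar f-b|\leq\gamma\big)\leq\epsilon\qquad\text{or}\qquad\bar f>0\text{ on }B_R.
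\end{equation}
Then, for classes containing the constants, validated PRERM has excess risk at most $4\epsilon$ with probability $1-\delta$, using a sample of the order given in Lemma \ref{lem:margin}.
\end{lemma}

\begin{proof}
Apply \eqref{eq:alt} to $\hat h$ and $-\hat h$. If the first alternative holds for both, then $L_b(\hat h)\leq L_{b-\gamma}(\hat h)+2\epsilon$. Otherwise there is a label $y$ such that every example with label $-y$ has negative margin under $\hat h$. The constant $y$ errs only on those examples, so its risk is at most $L_{b-\gamma}(\hat h)$. By Lemma \ref{lem:margin}, one of the three candidates has risk at most $\OPT+3\epsilon$. Validation loses at most a further $\epsilon$, by Hoeffding's inequality.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\mu$ have unique continuation. For all $R,\eta>0$ there is $\gamma\in(0,b]$ such that every measurable $f:\X\to[-1,1]$ satisfies
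$$\vol\{x\in B_R:|\bar f(x)-b|\leq\gamma\}\leq\eta\qquad\text{or}\qquad\bar f>0\text{ on }B_R.$$
\end{lemma}

\begin{proof}
Otherwise, take counterexamples $f_j$ with $\gamma_j\to0$ and pass to a weak$^*$ limit $f$. Then $\bar f_j\to\bar f$ uniformly on $B_R$, so $\bar f\leq0$ at some point. For every $t>0$, the set $\{x\in B_R:|\bar f(x)-b|\leq t\}$ has volume at least $\eta$, and hence so does $\{\bar f=b\}$. The function $u=f-b$ contradicts unique continuation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Clearly (b) implies (c), and Theorem \ref{thm:neg} shows that (c) implies (a). Assume (a). Convolving a $\tau$-smooth marginal with the uniform distribution on $B_r$ changes it by at most $r/\tau$ in total variation. Hence $\D_\X(E)\leq r/\tau+\vol(E)/\vol(B_r)$ for every $E$. Take $r=\epsilon\tau/2$ and apply Lemma \ref{lem:compact} with $\eta=\epsilon\vol(B_r)/2$. This gives \eqref{eq:alt} with one $\gamma$ for all $\tau$-smooth $\D$ of radius $R$. Lemma \ref{lem:alt} and the second part of Lemma \ref{lem:margin} give (b).
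\end{proof}

The criterion is easy to check for standard noise distributions.
\begin{itemize}
\itemsep0em
\item If $\|\partial^\beta p\|_1\leq(A|\beta|)^{|\beta|}$ for some $A$ and all multi-indices $\beta\neq0$, then every $\bar u$ is real analytic and unique continuation holds. This covers independent logistic coordinates, by Cauchy's estimates in a strip. It also covers independent symmetric $\alpha$-stable coordinates with $\alpha\geq1$, including Gaussian and Cauchy noise. Such a density on $\RR$ is the $j$-fold convolution of a density whose derivative has $L^1$ norm proportional to $j^{1/\alpha}$.
\item If $\mu$ is symmetric and $\hat F/\hat\mu$ is integrable for some smooth compactly supported $F\neq0$, then $F=\bar u$ for a bounded $u$ and unique continuation fails. Any such $F$ works for Laplace noise. For $\alpha$-stable noise with $\alpha<1$, take a Gevrey bump whose transform decays like $e^{-|\omega|^{\alpha'}}$ with $\alpha<\alpha'<1$.
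\end{itemize}

\citet{rst} gave an example in which the adversary makes one class of infinite VC dimension learnable under Lipschitz losses. Theorem \ref{thm:char} shows that, on smooth bounded data, Gaussian noise does this for every class containing the constants, under the discontinuous loss.

\section{Optimal Proper Learning Under Gaussian Noise}\label{sec:gauss}

The compactness argument gives no rate. In this section $\mu=\Nor(0,\sigma^2I)$, and we find the rate for VC classes.

\subsection{A Dimension-Free Upper Bound}

\begin{theorem}\label{thm:upper}
Let $\tau\leq\sigma\leq R$. In every dimension $n$, validated PRERM achieves
$$\mprop(d,\epsilon,\delta)=O\left(\frac{d\big(\frac{R^2}{\sigma^2}+\ln\frac2b\big)\ln\frac{R}{\tau\epsilon b}+\ln\frac1\delta}{\epsilon^2}\right).$$
\end{theorem}

Since $b=1-2\rho$, the bound does not deteriorate as $\rho\to0$. By scaling, we take $\sigma=1$ in all proofs.

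We need three standard facts about Hermite expansions \citep[Chapter 11]{odonnell}. Let $P_vu(x):=\E u(x+\sqrt v\,\xi)$, so that $\bar u=P_1u$. Let $W_j(u;a,v)$ be the $L^2$ norm of the degree-$j$ Hermite component of $u$ under $\Nor(a,vI)$. For $|u|\leq1$ and $0<v'<v$,
\begin{align}
&\textstyle\sum_jW_j(u;a,v)^2=\E_{\Nor(a,vI)}u^2\leq1,\label{eq:H1}\\
&W_j(P_{v-v'}u;a,v')=(v'/v)^{j/2}\,W_j(u;a,v),\label{eq:H2}\\
&\textstyle W_j(u;a,v)^2=v^j\sum_{|\beta|=j}\big(\partial^\beta P_vu(a)\big)^2/\beta!.\label{eq:H3}
\end{align}
The function $P_vu$ is entire. For $v\geq1$, Taylor expansion, \eqref{eq:H3} and Cauchy--Schwarz give
\begin{equation}\label{eq:taylor}
|P_vu(a+w)|\leq\sum_jW_j(u;a,v)\frac{|w|^j}{\sqrt{j!}}.
\end{equation}
We also use the inequality of \citet{cw}: under any Gaussian measure on $\RR^n$, a nonzero polynomial $Q$ of degree at most $K$ satisfies $\PP[|Q|\leq t\|Q\|_2]\leq CKt^{1/K}$ for all $t>0$.

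\begin{definition}[Flat Point]
Fix $r\in(0,1]$ and an integer $k\geq1$, and put $v=1+r^2$. A point $a$ is \emph{flat} for $u$ if $\sum_{j\leq k}W_j(u;a,v)^2\leq e^{-4k}$.
\end{definition}

\begin{lemma}[Small Values Are Rare]\label{lem:small}
If $|u|\leq1$ and $a$ is not flat for $u$, then
$$\PP_{x\sim\Nor(a,r^2I)}\big[|\bar u(x)|\leq(r/2)^{2k}\big]\leq Ck\sqrt r.$$
\end{lemma}

\begin{proof}
Let $\theta=r/\sqrt v\in[r/2,r]$. By \eqref{eq:H2}, the degree-$j$ component of $\bar u$ under $\Nor(a,r^2I)$ has norm $\theta^jW_j(u;a,v)$. Write $\bar u=Q+T$, where $Q$ collects the degrees up to $2k$. Then $\|Q\|_2\geq\theta^ke^{-2k}$ and $\|T\|_2\leq\theta^{2k+1}$. If $|\bar u(x)|\leq\theta^{2k}$, then $|T(x)|>\theta^{2k}$ or $|Q(x)|\leq2\theta^{2k}$. The first event has probability at most $\theta^2$. By the Carbery--Wright inequality, the second has probability at most $2Ck(2\the^{k}e^{2k})^{1/(2k)}=O(k\sqrt\theta)$.
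\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
With $C\geq1$ as in Lemma \ref{lem:small}, set
$$k=\Big\lceil12R^2+2\ln\frac{16}b\Big\rceil,\qquad r=\min\Big\{\frac{\epsilon\tau}{2\sqrt n},\ \Big(\frac{\epsilon}{2Ck}\Big)^2,\ \frac b{4\sqrt n}\Big\},\qquad\gamma=(r/2)^{2k}.$$
We verify \eqref{eq:alt}. Given $f$, let $u=(f-b)/2$, so that $|u|\leq1$.

Suppose that no point of $B_R$ is flat for $u$. Draw $a\sim\D_\X$ and then $x\sim\Nor(a,r^2I)$. By smoothness, the law of $x$ is within $r\sqrt n/\tau$ of $\D_\X$ in total variation. Lemma \ref{lem:small} gives
$$\D_\X(|\bar f-b|\leq\gamma)\leq r\sqrt n/\tau+Ck\sqrt r\leq\epsilon.$$

Suppose instead that some $a\in B_R$ is flat. Split \eqref{eq:taylor} at degree $k$, and use Cauchy--Schwarz together with $\sum_{j>k}\lambda^j/j!\leq e^{e\lambda-k}$. For $|w|\leq2R$ this gives
$$|P_vu(a+w)|\leq e^{2R^2-2k}+e^{2eR^2-k/2}\leq b/8.$$
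Since $\bar u$ is $1$-Lipschitz, $|\bar u-P_vu|\leq r\sqrt n\leq b/4$. Hence $\bar f=b+2\bar u>0$ on $B_R$.

It remains to remove $n$. Each coordinate of a $\tau$-smooth marginal has density at most $1/\tau$, and so has variance at least $\tau^2/12$. Thus $n\leq12R^2/\tau^2$, and $\ln(1/\gamma)=O\big(k\ln\frac R{\tau\epsilon b}\big)$. Lemmas \ref{lem:margin} and \ref{lem:alt}, with $\epsilon$ rescaled, finish the proof.
\end{proof}

\subsection{A Matching Lower Bound}

The proof above allows the margin to touch the level $b$ to order about $R^2$. This does happen, and proper learners must pay for it.

\begin{theorem}\label{thm:lower}
For every $\rho\in(0,1/2)$ there is $R_0$ such that the following holds. Let $d\geq2$, $R/\sigma\geq R_0$, $\tau/\sigma\leq(dR/\sigma)^{-8}$ and $\epsilon\leq\epsilon_0$. Then, in a suitable dimension $n=O\big(d\frac{R^2}{\sigma^2}\ln\frac R\tau\big)$,
$$\mprop(d,\epsilon,1/8)\geq c\,\frac{d\,\frac{R^2}{\sigma^2}\ln\frac R\tau}{\epsilon^2}.$$
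\end{theorem}

The proof is in Appendix \ref{app:lower}. In this range and at confidence $7/8$, Theorems \ref{thm:upper} and \ref{thm:lower} agree up to a constant whenever $\epsilon\geq\tau/R$. For smaller $\epsilon$, they differ by a factor of at most $O(\ln(1/\epsilon))$.

\section{Almost Proper Learnability Under Unbounded Data}\label{sec:unbounded}

On a large domain, a hypothesis can be nearly flat in one region and useful in another, and then no constant can replace it. We repair it locally instead. Where the margin of $h$ is nearly flat, the majority vote of $h$ over random perturbations is much more robust than $h$. Elsewhere the vote may be worse than $h$, so we give it only a tiny weight.

\begin{theorem}\label{thm:unbounded}
Let $\mu$ have unique continuation, and fix $\rho\in(0,1/2)$ and $\tau,\epsilon,\delta$. There is a post-processing of PRERM that, for every class with $\VC(\HH)\leq d$ and every $\tau$-smooth $\D$ on $\RR^n\times\{\pm1\}$, returns with probability at least $1-\delta$ a classifier of risk at most $\OPT+\epsilon$. Its sample size depends only on $\mu,\rho,\tau,\epsilon,\delta$ and, linearly, on $d$. For $\mu=\Nor(0,\sigma^2I)$ and $\tau\leq\sigma$, it is
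$$O\left(\frac{d\,n^{1/3}\ln\frac1{\rho b}\,\ln\frac{n\sigma}{\tau\epsilon\rho b}+\ln\frac1\delta}{\epsilon^2}\right).$$
\end{theorem}

Here $\HH$ need not contain the constants. The post-processing is described by the following lemma.

\begin{lemma}[Mixing]\label{lem:mix}
Let $h,g$ be classifiers and let $\gamma\in(0,1]$. Suppose that, for both labels $y$,
\begin{equation}\label{eq:mix}
\D_\X\big(|y\bar h-b|\leq\gamma\ \text{ and }\ y\bar g<b+\rho\big)\leq\epsilon.
\end{equation}
Let $h^+$ be a rounding of $(1-\frac\gamma4)h+\frac\gamma4g$, as in Lemma \ref{lem:round}, with accuracy $\gamma':=\gamma\rho/8$. Then
$$L_b(h^+)\leq L_{b-\gamma'}(h)+2\epsilon.$$
\end{lemma}

\begin{proof}
Consider an example with $y\bar h(x)\geq b-\gamma'$ outside the event in \eqref{eq:mix}. If $y\bar h(x)>b+\gamma$, the mixture has margin at least $b+\gamma/2$. Otherwise $y\bar g(x)\geq b+\rho$, and the mixture has margin at least $b-\gamma'+\gamma\rho/4=b+\gamma'$. In both cases the margin after rounding is at least $b$.
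\end{proof}

To get a good dependence on $n$, we vote with much less noise than the adversary uses. The next lemma, proved in Appendix \ref{app:transfer}, shows that this is enough near a flat point.

\begin{lemma}\label{lem:transfer}
Let $|u|\leq1$, $k\geq2$ and $s>0$, with $s^2(n+k)\leq k/200$. If $a$ is flat for $u$, then
$$\E_{z\sim\Nor(a,vI)}\big(P_{sv}u(z)\big)^2\leq9k\,2^{-k/2}+e^{-sk/4}.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
By Lemmas \ref{lem:margin} and \ref{lem:mix}, it suffices to find $\gamma$ and a map $h\mapsto g$ such that \eqref{eq:mix} holds for all $h$ and all $\tau$-smooth $\D$. Note that $y\bar g(x)\geq b+\rho$ if and only if $e(x):=\PP[g(x+\xi)\neq y]\leq\rho/2$.

\emph{General noise.} Let $g=\sign\bar h$ and $r=\min\{1,\epsilon\tau/2\}$. Choose $\Lambda$ with $\mu(B_\Lambda)\geq1-\rho/2$, and take $\gamma$ from Lemma \ref{lem:compact} with radius $\Lambda+1$ and $\eta=\epsilon\vol(B_r)/2$. Draw $a\sim\D_\X$ and then $x$ uniformly from $a+B_r$. Apply that lemma to $f=yh(a+\cdot)$. In the first alternative, $|y\bar h(x)-b|\leq\gamma$ has conditional probability at most $\epsilon/2$. In the second, $g=y$ on $a+B_{\Lambda+1}$, so $e(x)\leq\rho/2$. The law of $x$ is within $\epsilon/2$ of $\D_\X$, and \eqref{eq:mix} follows.

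\emph{Gaussian noise.} Let $s=n^{-1/3}/20$ and $k=\lceil C_1n^{1/3}\ln\frac1{\rho b}\rceil$. For a large absolute constant $C_1$, Lemma \ref{lem:transfer} applies and its bound is at most $\rho b^2/16$. Let $g=\sign P_{sv}h$ and $\gamma=(r/2)^{2k}$, where $r$ is chosen below. Put $u=(yh-b)/2$. Draw $a\sim\D_\X$ and then $x\sim\Nor(a,r^2I)$.

If $a$ is not flat for $u$, then $|y\bar h(x)-b|\leq\gamma$ has conditional probability at most $Ck\sqrt r$, by Lemma \ref{lem:small}. Suppose that $a$ is flat. Since $g(z)\neq y$ implies $P_{sv}u(z)\leq-b/2$, Lemma \ref{lem:transfer} and Markov's inequality give $\E[e(x)\mid a]\leq\rho/4$. The function $e$ is $1$-Lipschitz, so its conditional variance is at most $r^2$ by the Gaussian Poincar\'e inequality. Thus $e(x)>\rho/2$ has conditional probability at most $16r^2/\rho^2$.

The left side of \eqref{eq:mix} is therefore at most $r\sqrt n/\tau+Ck\sqrt r+16r^2/\rho^2$. This is at most $\epsilon$ for
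$$r=\min\Big\{\frac{\epsilon\tau}{3\sqrt n},\ \Big(\frac\epsilon{3Ck}\Big)^2,\ \frac{\epsilon\rho}7\Big\}.$$
Then $\ln(1/\gamma')=O\big(k\ln\frac n{\tau\epsilon\rho b}\big)$, which gives the stated sample size.
\end{proof}

This yields a polynomial separation between proper and almost proper learning. Take $d=2$, $\sigma=1$ and $\tau=(2R)^{-8}$ in Theorem \ref{thm:lower}, with $\rho$ and $\epsilon$ fixed. Up to logarithmic factors, proper learners need $R^2$ examples, while Theorem \ref{thm:unbounded} uses $R^{2/3}$.

No learner can avoid the factor $\ln(\sigma/\tau)$. In particular, Gaussian noise alone, without smoothness of the data, gives no bound in terms of VC dimension. We prove the following in Appendix \ref{app:improper}.

\begin{proposition}\label{prop:improper}
Let $n=1$, $\mu=\Nor(0,\sigma^2)$, $\epsilon\leq\epsilon_0$ and $\tau\leq c_\rho\sigma/d^2$, where $c_\rho>0$ depends only on $\rho$. There is a class of VC dimension at most $d$ for which every learning rule needs $cd\ln(\sigma/\tau)/\epsilon^2$ examples to achieve excess risk $\epsilon$ with probability $7/8$ on all $\tau$-smooth distributions.
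\end{proposition}

\section{Conclusion}

On smooth bounded data, proper learnability under the probabilistically robust loss is decided by the noise, through unique continuation. The two most common choices fall on opposite sides. Uniform noise on a ball admits no guarantee in terms of VC dimension, while Gaussian noise admits a dimension-free one whose cost in the smoothness parameter is logarithmic. All of our results are statistical and concern $\rho<1/2$. We do not know whether the factor $n^{1/3}$ in Theorem \ref{thm:unbounded} is necessary, and we leave open the optimal rates for other noise distributions with unique continuation.

\newpage
\appendix

\section{Proofs of the Basic Tools}\label{app:tools}

\subsection{Proof of Lemma \ref{lem:margin}}

\begin{proof}
It suffices to show that, with high probability, $L_{b-\gamma}(h)\leq\hat L_b(h)+\epsilon$ for all $h\in\HH$. The lemma then follows by applying Hoeffding's inequality to one nearly optimal hypothesis and rescaling $\epsilon$ and $\delta$.

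Let $N=\lceil8\gamma^{-2}\ln(4/\epsilon)\rceil$. For independent $\xi_1,\dots,\xi_N\sim\mu$, define
$$\ell_h(x,y,\xi_1,\dots,\xi_N)=\one\Big\{\frac yN\sum_{i=1}^Nh(x+\xi_i)<b-\frac\gamma2\Big\},\qquad\tilde\ell_h(x,y)=\E_\xi\,\ell_h.$$
Hoeffding's inequality gives
$$\one\{y\bar h(x)<b-\gamma\}-\epsilon/4\leq\tilde\ell_h(x,y)\leq\one\{y\bar h(x)<b\}+\epsilon/4.$$
If $\{\ell_h\}$ shatters $V\geq d$ points, then $2^V\leq(eVN/d)^d$ by Sauer's lemma. So its VC dimension is $O(d\ln N)$. By Jensen's inequality, $\E\sup_h(\E_\D-\hat\E_S)\tilde\ell_h$ is at most the same quantity for $\ell_h$, which is $O(\sqrt{d\ln N/m})$ by the standard VC bound. McDiarmid's inequality adds $O(\sqrt{\ln(1/\delta)/m})$. This proves the first claim.

For the second claim, take a finite $\gamma/2$-net of $\{\bar f:|f|\leq1\}$ in the supremum norm on $B_R$. If $F$ is the net element approximating $\bar h$, then $\one\{yF(x)<b-\gamma/2\}$ lies between the two indicators above. Apply Hoeffding's inequality and a union bound over the net.
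\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
Tile $\RR^n$ by cubes of side $w$. Cut each cube into two slabs, on which $h=1$ and $h=-1$, so that $h$ and $f$ have the same integral over the cube. In the integral $\int(h-f)(z)\,p(z-x)\,dz$, we may then subtract from $p(\cdot-x)$ its average on each cube. For every $x$ this gives
$$|\bar h(x)-\bar f(x)|\leq2^{n+1}\sup_{\|v\|_\infty\leq w}\|p(\cdot+v)-p\|_1,$$
which tends to zero with $w$.
\end{proof}

\section{Proofs for Section \ref{sec:gauss}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\sigma=1$, $A=R/4$ and $k=\lfloor A^2/8\rfloor$. The estimates below hold once $R_0$ is large in terms of $\rho$.

\emph{Step 1: a margin that touches $b$ to order $k$.} Let $Z$ be standard normal, and let $Q$ be a univariate polynomial of degree less than $k$. Hypercontractivity gives $\|Q\|_4\leq3^{k/2}\|Q\|_2$ \citep{odonnell}, and so $\|Q\|_2\leq3^k\|Q\|_1$ by H\"older's inequality. By Cauchy--Schwarz,
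$$\E\big[|Q(Z)|\one\{|Z|>A\}\big]\leq3^k\sqrt2\,e^{-A^2/4}\|Q\|_1\leq\frac\rho2\|Q\|_1.$$
It follows that
$$(1+b)\big|\E[Q(Z)\one\{Z>A\}]\big|\leq\rho\|Q\|_1\leq2\rho\,\E\big[|Q(Z)|\one\{|Z|\leq A\}\big].$$
By the Hahn--Banach theorem, there is a function $q$ supported on $[-A,A]$, with $|q|\leq2\rho$, such that $\E[q(Z)Q(Z)]=(1+b)\E[Q(Z)\one\{Z>A\}]$ for all such $Q$. Put
$$f_0=b+q-(1+b)\one_{(A,\infty)}.$$
Then $|f_0|\leq1$, and $f_0-b$ is orthogonal to all polynomials of degree less than $k$. By \eqref{eq:taylor}, and because $f_0=-1$ on $(A,\infty)$,
\begin{equation}\label{eq:touch}
|\bar f_0(x)-b|\leq4|x|^k\ \text{ for }|x|\leq1,\qquad\bar f_0(x)\leq-b-\rho\ \text{ for }|x-2A|\leq1.
\end{equation}

\emph{Step 2: the marginal.} Set
$$w=\sqrt\tau,\qquad\ell=\Big\lfloor\frac k8\log_2\frac1\tau\Big\rfloor,\qquad N=(d-1)\ell,\qquad M=(d-1)2^\ell.$$
Since $\tau\leq(dR)^{-8}$, we have $N\leq\tau^{-1/4}\log_2(1/\tau)$. We also have $M\leq dw^{-k/4}$. Therefore
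\begin{equation}\label{eq:params}
4Nw\leq\frac12,\qquad4w^k<\frac{\rho w}M,\qquad2^{1-\ell}<\min\{\rho,b\}.
\end{equation}
Work in dimension $n=N+1$, with coordinates $x_0,\dots,x_N$, and regard $f_0$ as a function of $x_0$. Let $E_0$ and $E_i^t$ be the closed cubes of side $2w$ centered at $2Ae_0$ and $4Nwt\,e_i$. Let $P$ be uniform on each cube, with mass $1/2$ on $E_0$ and $1/(4N)$ on each $E_i^t$. It has radius $R$, and it is $\tau$-smooth because $2w\geq\tau\sqrt n$.

\emph{Step 3: the class.} Split $[N]$ into $d-1$ groups of size $\ell$. For each group $G$ and each $s\in\{\pm1\}^G$, consider the function
$$z\mapsto b+\frac{2\rho}N\sum_{i\in G}s_i\sin z_i.$$
These $M$ functions take values in $[-1,1]$, and we apply Lemma \ref{lem:dilute} to them. A vector $s\in\{\pm1\}^N$ selects one function from each group. We obtain classifiers $h_s$ which, together with the constants, form a class of VC dimension at most $d$. On the cubes, $\bar h_s$ is as close as we wish to
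$$F_s(x)=b+(1-2^{-\ell})\big(\bar f_0(x_0)-b\big)+\frac{2\rho e^{-1/2}}{MN}\sum_{j=1}^Ns_j\sin x_j.$$

On $E_i^t$ we have $t\sin x_i\geq(4N-1)w/2$, and $|\sin x_j|\leq w$ for $j\neq i$. Hence $s_it\sum_js_j\sin x_j\geq Nw$. The last term of $F_s$ therefore has sign $s_it$ and magnitude between $\rho w/M$ and $1/M$. By \eqref{eq:touch} and \eqref{eq:params}, it dominates the middle term, and $F_s>0$ there. On $E_0$ we have $F_s\leq\bar f_0+2^{1-\ell}<-b$.

So $F_s$ satisfies the strict inequalities \eqref{eq:pattern}, and we may choose $h_s$ to satisfy them. Lemma \ref{lem:test} gives the lower bound $cN/\epsilon^2$. Finally, $N$ is of order $dR^2\ln(1/\tau)$, and $\ln(1/\tau)\geq\frac89\ln(R/\tau)$.
\end{proof}

\section{Proofs for Section \ref{sec:unbounded}}

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

\begin{proof}
After translating and rescaling, assume that $a=0$ and $v=1$. Equip polynomials with the inner product in which the monomials $x^\beta$ are orthogonal and $\|x^\beta\|^2=\beta!$. The adjoint of the Laplacian $\Delta$ is then multiplication by $|x|^2$. For $Q$ homogeneous of degree $j-2$,
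$$\big\||x|^2Q\big\|^2=\big\langle\Delta(|x|^2Q),Q\big\rangle=\|\Delta Q\|^2+(2n+4j-8)\|Q\|^2.$$
By induction on $j$, the operator norm of $\Delta$ on homogeneous polynomials of degree $j$ is at most $\sqrt{j(n+j)}$.

Let $U_j$ be the degree-$j$ part of the Taylor series of $U=P_1u$. By \eqref{eq:H3}, $\|U_j\|=W_j(u;0,1)$. This is at most $e^{-2k}$ for $j\leq k$, and at most $1$ for all $j$. For complex $x$ we have $\sum_j|U_j(x)|\leq\sum_j|x|^j/\sqrt{j!}\leq\sqrt2\,e^{|x|^2}$. Since $s<1/4$, dominated convergence gives $P_sU=\sum_je^{s\Delta/2}U_j$, locally uniformly on $\mathbb C^n$.

Put $a_j=W_j(P_su;0,1)$, so that the quantity to be bounded is $\sum_ja_j^2$. By \eqref{eq:H3}, $a_j$ is the norm of the degree-$j$ part of $P_sU$. Hence
$$a_j\leq\sum_{l\geq0}\frac{(s/2)^l}{l!}\big((j+2l)(n+j+2l)\big)^{l/2}\,\|U_{j+2l}\|.$$
Let $j\leq k/2$. The terms with $j+2l\leq k$ sum to at most $e^{-2k}\exp\big(\frac s2\sqrt{k(n+k)}\big)\leq e^{-k}$. In every other term, $l>k/4$ and $j+2l\leq4l$. Since $l!\geq(l/e)^l$, such a term is at most
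$$\Big(\frac{e^2s^2(n+4l)}l\Big)^{l/2}\leq\Big(\frac{4e^2s^2(n+k)}k\Big)^{l/2}\leq2^{-l}.$$
Thus $a_j\leq3\cdot2^{-k/4}$, and $\sum_{j\leq k/2}a_j^2\leq9k\,2^{-k/2}$.

For the remaining degrees, \eqref{eq:H2} gives $a_j^2=(1+s)^{-j}W_j(u;0,1+s)^2$. By \eqref{eq:H1}, $\sum_{j>k/2}a_j^2\leq(1+s)^{-k/2}\leq e^{-sk/4}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:improper}}\label{app:improper}

\begin{proof}
Let $\sigma=1$, $x_*=\Phi^{-1}(1-\rho)$ and $I=[x_*-2\tau,x_*-\tau]$. Put $\ell=\lfloor\frac12\log_2\frac1\tau\rfloor$, $N=d\ell$ and $M=d2^\ell$. For small $c_\rho$, we have $I\subset(0,\infty)$ and $M<\rho/\tau$. Place centers $a_i=iT$ for $i\in[N]$, where $T$ is large.

Under $\D_s$, draw $i$ uniformly from $[N]$, draw the label $y$ with probability $\frac12+\alpha ys_i$, where $\alpha=20\epsilon$, and draw $x$ uniformly from $a_i+yI$. These distributions are $\tau$-smooth, and neighbors have divergence at most $C\epsilon^2/N$.

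Let $f_0(z)=\sign(z-a_i)$ on the cell $|z-a_i|<T/2$, and let $f_0=1$ outside the cells. Split $[N]$ into $d$ groups of size $\ell$. For each group and each sign pattern $s$ on it, take the function that equals $s_i$ on the cell of each $i$ in the group and equals $f_0$ elsewhere. Apply Lemma \ref{lem:dilute} to these $M$ functions. We obtain a class $\{h_s\}$ of VC dimension at most $d$ whose margins approximate those of the function equal to $(1-\frac1M)f_0+\frac{s_i}M$ on cell $i$. For $t\in I$, as $T\to\infty$, the margin of that function at $(a_i+s_it,s_i)$ tends uniformly to
$$\Big(1-\frac1M\Big)(2\Phi(t)-1)+\frac1M\geq b-2\tau+\frac{2\rho}M>b.$$
So we may arrange that $h_s$ has robust accuracy at least $\frac12+\alpha$ under $\D_s$.

Now let $f$ be any classifier. For $t\in I$,
$$\bar f(a_i+t)-\bar f(a_i-t)\leq2\TV\big(\Nor(t,1),\Nor(-t,1)\big)=2(2\Phi(t)-1)<2b.$$
Let $\pi_i^y$ be the fraction of $a_i+yI$ on which $y\bar f\geq b$. The last display gives $\pi_i^{+1}+\pi_i^{-1}\leq1$. Set $\hat s_i=1$ if $\pi_i^{+1}>1/2$, and $\hat s_i=-1$ otherwise. The accuracy of $f$ on block $i$ is at most $\frac12+\alpha$, and it is at most $\frac12$ if $\hat s_i\neq s_i$. Excess risk at most $\epsilon$ therefore puts $\hat s$ within distance $N/20$ of $s$. Proposition \ref{prop:assouad} gives the bound $cN/\epsilon^2$.
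\end{proof}

\end{document}
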